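\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Multiple-Population Discrete-Time Mean Field Games: A Short Route to Four Existence Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time mean-field games with finitely many populations, Polish state spaces and a compact action space. Wi\k{e}cek gave four existence theorems for such games, concerning stationary and Markov equilibria under discounted and total payoff. We treat all four cases with two short lemmas, one on a Bellman equation with a parameter and one on fixed points in a space of measures. We assume continuity and growth conditions on rewards and transitions, a transience condition for total payoff, and, for stationary equilibria, a drift inequality for a moment function. These hypotheses follow from Wi\k{e}cek's, with one exception. For bounded rewards on a noncompact state space his stationary theorems omit the moment function, although their proofs use it, and we show by an example that they fail without it.
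\end{abstract}

\section{Introduction}

When a game has very many players, each with little influence, it is often easier to study the distribution of their behaviour than the individuals themselves. For one-shot games this point of view was developed by Schmeidler \cite{Schmeidler} and Mas-Colell \cite{MasColell}. For differential games it led to the mean-field theory of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}.

The discrete-time theory begins with Jovanovic and Rosenthal \cite{JR}. Saldi, Ba\c{s}ar and Raginsky \cite{SBR} adapted their method to obtain Markov equilibria for one population with unbounded discounted costs on a locally compact state space. Total payoff was studied for finite models by Wi\k{e}cek and Altman \cite{WA}. Wi\k{e}cek \cite{W} then allowed several populations, general state spaces and state-dependent action sets, and gave existence theorems for both kinds of equilibrium under both criteria. Arguments using single-valued maps are available under additional hypotheses, such as unique optimal actions on a compact state space \cite{LW}, or regularization and a contraction condition in finite models \cite{AydinBasar}.

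The proofs in \cite{SBR} and \cite{W} solve a player's optimization problem separately for each behaviour of the population. Much of the work then goes into showing that value functions and optimality conditions pass to the limit when this behaviour varies. In \cite{W} the stationary case also needs an invariant measure for every strategy. Total payoff is handled there by the reduction to discounting of Feinberg and Huang \cite{FH}, which must in turn be shown to depend continuously on the population.

In this paper we remove these steps. We solve the Bellman equation once, in a space of functions that are jointly continuous in the player's state and the behaviour of the population. The optimal actions then form a single closed set, and the closed graph property reduces to the portmanteau theorem. A state-dependent discount factor covers both payoffs. Invariance of the state distribution comes from the fixed point itself. The compact sets we need come from two observations: the drift inequality traps a player on the set where the moment function is smallest, and the distributions reachable at a given time lie in a compact convex set that can be built by forward induction.

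The tools are not new. The correspondence in Lemma \ref{lem:fix} is that of Jovanovic and Rosenthal, in the form used in \cite{SBR}, and the description of an equilibrium as a measure concentrated on best replies goes back to \cite{MasColell}. The correction of a strategy on a null set is as in \cite{W}. Adding time or a parameter to the state is a standard device of dynamic programming, and so are multi-step contractions \cite{Denardo,Veinott}. Our contribution is to combine them, with the two observations above, into a short proof that quotes no theorem on games or Markov decision processes.

Our Theorems \ref{thm:ds}, \ref{thm:dm}, \ref{thm:ts} and \ref{thm:tm} correspond to Theorems 1, 4, 6 and 8 of \cite{W}. All four assume continuity and growth conditions, and the last two also assume transience. The two Markov theorems contain their counterparts as stated. The two stationary theorems need a drift inequality for a moment function, and contain their counterparts whenever the weight in \cite{W} is a moment function, as the proofs there require. In the remaining case, bounded rewards on a noncompact state space, the stationary statements of \cite{W} are false as worded (Remark \ref{rem:ex}). Finally, the hypotheses of Theorem 8 of \cite{W} cannot all hold at once, whereas those of our Theorem \ref{thm:tm} can (Remark \ref{rem:tm}).

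Section 2 describes the game, and Section 3 collects notation and standard facts. Section 4 proves the two lemmas and applies them to discounted payoff. Section 5 applies them to total payoff, and Section 6 concludes.

\section{The model}

We use the model of \cite{W}, without local compactness of the state space. We write $\Delta(X)$ for the set of Borel probability measures on $X$. The game has the following ingredients.
\begin{itemize}
\item Time runs through $\N=\{0,1,\ldots\}$. There are $N$ populations, each a continuum of players.
\item The private states of population $i$ form a nonempty closed subset $S^i$ of a Polish space $S$. A {\em global state} is a vector $\mu\in\prod_j\Delta(S^j)$.
\item In state $s$ a member of population $i$ chooses from a nonempty compact subset $A^i(s)$ of a compact metric space $A$. The graph $D^i=\{(s,a):s\in S^i,\ a\in A^i(s)\}$ is Borel.
\item Let $\tau\in\prod_j\Delta(D^j)$ be the vector of current state-action distributions. A member of population $i$ who plays $a$ in state $s$ receives the reward $r^i(s,a,\tau)$, and his next state has law $Q^i(\cdot\mid s,a,\tau)\in\Delta(S^i)$. Both $r^i$ and $Q^i$ are measurable.
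\item The next global state has components
$$\Phi^i(\tau):=\int_{D^i}Q^i(\cdot\mid s,a,\tau)\,\tau^i(ds\times da).$$
\end{itemize}

A {\em Markov strategy} for population $i$ is a sequence $\pi=(\pi_t)$ of stochastic kernels from $S^i$ to $A$ with $\pi_t(A^i(s)\mid s)=1$ for all $s$ and $t$. It is {\em stationary} if $\pi_t$ does not depend on $t$. For a measure $\mu$ and a kernel $f$ we write $\mu\otimes f$ for the measure $\mu(ds)f(da\mid s)$. A {\em flow} is a sequence $\xi=(\tau_0,\tau_1,\ldots)$ in $\prod_j\Delta(D^j)$. For any sequence $z$ we put ${}^tz=(z_t,z_{t+1},\ldots)$.

Let $\E_s^{\pi,\xi}$ denote expectation for a member of population $i$ who starts at $s$, uses $\pi$, and moves at time $t$ according to $Q^i(\cdot\mid s_t,a_t,\tau_t)$. For $\beta\in(0,1)$ his {\em discounted payoff} is
$$J^i_\beta(s,\pi,\xi)=\E_s^{\pi,\xi}\sum_{t=0}^\infty\beta^tr^i(s_t,a_t,\tau_t).$$
For the second criterion one fixes an isolated point $s^*$ of $S$, which belongs to every $S^i$ and at which only one action is available. With $\mathcal T=\inf\{t\ge0:s_t=s^*\}$, the {\em total payoff} is\footnote{Taking $t\ge1$ in the definition of $\mathcal T$ would not affect the results, since a player who starts at $s^*$ has no choice at the first stage.}
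$$J^i_*(s,\pi,\xi)=\E_s^{\pi,\xi}\sum_{0\le t<\mathcal T}r^i(s_t,a_t,\tau_t).$$
The state $s^*$ need not be absorbing.

\begin{definition}\label{def:eq}
Let $J$ stand for $J_\beta$ or $J_*$. Markov strategies $\pi^1,\ldots,\pi^N$ and global states $\mu_0,\mu_1,\ldots$ are a {\em Markov mean-field equilibrium} if the flow $\xi$ given by $\tau^i_t=\mu^i_t\otimes\pi^i_t$ satisfies, for all $i$ and $t$,
\begin{itemize}
\item[(i)] $\mu^i_{t+1}=\Phi^i(\tau_t)$;
\item[(ii)] $J^i(s,{}^t\pi^i,{}^t\xi)\ge J^i(s,{}^t\sigma,{}^t\xi)$ for every $s\in S^i$ and every Markov strategy $\sigma$.
\end{itemize}
The equilibrium is {\em stationary} if $\pi^i_t$ and $\mu^i_t$ do not depend on $t$.
\end{definition}

In each of the four cases this demands at least as much as Definitions 1 and 2 of \cite{W}.

\section{Preliminaries}

Throughout this section $X$ is a Polish space and $P$ is a separable metric space. Besides the portmanteau theorem and the theorems of Banach, Dini and Prohorov, we use the following textbook results. The first three are in Chapters 17 and 18 of \cite{AB}, and the last is in Chapter 7 of \cite{BS}.
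\begin{itemize}
\item {\em Berge's theorem.} Let $y\mapsto A(y)\subset A$ be a continuous (upper and lower semicontinuous) correspondence on a metric space, with nonempty compact values. Then its graph is closed, and $y\mapsto\max_{a\in A(y)}h(y,a)$ is continuous for every continuous $h$ on the graph.
\item {\em Measurable selection.} If $G\subset X\times A$ is closed and all its sections $G(x)$ are nonempty, there is a Borel map $g$ with $g(x)\in G(x)$ for all $x$.
\item {\em The Kakutani--Fan--Glicksberg theorem.} Let $K$ be a nonempty compact convex subset of a locally convex Hausdorff space. A correspondence from $K$ to $K$ with closed graph and nonempty convex values has a fixed point.
\item {\em Disintegration.} Every $\eta\in\Delta(X\times A)$ equals $\eta_X\otimes f$ for some stochastic kernel $f$, where $\eta_X$ is the marginal on $X$.
\end{itemize}

A {\em weight} is a continuous function $W:X\to[1,\infty)$. We also regard it as a function on products that have $X$ as a factor. Let $C_W(X\times P)$ be the Banach space of continuous functions $u$ with $\|u\|_W:=\sup|u|/W<\infty$, and define $C_W(X)$ likewise. Let $\Delta_W(X)$ consist of all $\mu\in\Delta(X)$ with $\int W\,d\mu<\infty$. As in \cite{SBR,W}, it carries the separable metrizable topology in which $\mu_n\to\mu$ means weak convergence together with $\int W\,d\mu_n\to\int W\,d\mu$. We need two facts about it.

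\medskip\noindent
{\bf (F1)} {\em If $u\in C_W(X\times P)$, then $(\mu,p)\mapsto\int u(x,p)\,\mu(dx)$ is continuous on $\Delta_W(X)\times P$.}

\smallskip
We argue as in Section 2.1 of \cite{SBR}. If $\mu_n\to\mu$ and $p_n\to p$, then $\mu_n\times\delta_{p_n}\to\mu\times\delta_p$ weakly. Integrals of the nonnegative continuous functions $\|u\|_WW\pm u$ are lower semicontinuous under weak convergence. Subtracting the convergent integrals of $\|u\|_WW$ gives the claim.

\medskip\noindent
{\bf (F2)} {\em The closed convex hull of a compact subset of $\Delta_W(X)$ is compact. If $D\subset X\times A$ is closed with nonempty sections and $\Lambda\subset\Delta_W(X)$ is nonempty, compact and convex, then
$$K(D,\Lambda):=\{\eta\in\Delta_W(D):\eta_X\in\Lambda\}$$
is also nonempty, compact and convex.}

\smallskip
By (F1), the map $\mu\mapsto W\mu$ is an affine homeomorphism of $\Delta_W(X)$ onto the weakly closed set of finite nonnegative measures $\nu$ with $\int W^{-1}d\nu=1$. This places $\Delta_W(X)$ in a locally convex Hausdorff space. By Prohorov's theorem for finite measures (\cite{Bogachev}, Theorem 8.6.2), a subset of $\Delta_W(X)$ is therefore relatively compact exactly when, for every $\varepsilon>0$, some compact $F\subset X$ satisfies $\int_{X\setminus F}W\,d\mu\le\varepsilon$ for all its members $\mu$. This condition passes to convex hulls. It also passes from $\Lambda$ to $K(D,\Lambda)$, with $D\cap(F\times A)$ in place of $F$. Finally, $K(D,\Lambda)$ is closed and convex, and it is nonempty by measurable selection.

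\section{Stationary and Markov equilibria in the discounted payoff game}

\subsection{Assumptions}

Fix a weight $w$ on $S$ and put $\Delta_w:=\prod_j\Delta_w(D^j)$. The first assumption is common to all our theorems. Each condition is imposed for $i=1,\ldots,N$.

\begin{itemize}
\item[{\bf (B1)}] The correspondence $A^i$ and the maps $r^i:D^i\times\Delta_w\to\R$ and $Q^i:D^i\times\Delta_w\to\Delta_w(S^i)$ are continuous. For some constant $\alpha$,
$$\int w(s')\,Q^i(ds'\mid s,a,\tau)\le\alpha w(s)\quad\mbox{on }D^i\times\Delta_w.$$
\end{itemize}

A {\em moment function} is a weight $v$ on $S$ for which all the sets $\{s\in S^i:v(s)\le c\}$ are compact. We use (B2) for stationary equilibria and (B2$'$) for Markov equilibria with a given initial global state $\mu_0$.

\begin{itemize}
\item[{\bf (B2)}] There are a constant $R$ and a moment function $v$ such that, on $D^i\times\Delta_w$,
$$|r^i(s,a,\tau)|\le Rw(s)\quad\mbox{and}\quad\int v(s')\,Q^i(ds'\mid s,a,\tau)\le v(s).$$
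\item[{\bf (B2$'$)}] There are constants $R,\gamma,M\ge0$ such that $\int w\,d\mu_0^i\le M$ and, for every $t\in\N$,
$$|r^i(s,a,\tau)|\le R\,(1+\gamma^tw(s))\quad\mbox{whenever }\max_j\int w\,d\tau^j\le\alpha^tM.$$
\end{itemize}

Under (B1) the map $\Phi^i:\Delta_w\to\Delta_w(S^i)$ is continuous. Indeed, for $u\in C_w(S^i)$ the function $h(s,a,\tau)=\int u\,dQ^i(\cdot\mid s,a,\tau)$ belongs to $C_w(D^i\times\Delta_w)$. Hence $\int u\,d\Phi^i(\tau)=\int h(\cdot,\cdot,\tau)\,d\tau^i$ is continuous in $\tau$ by (F1).

\subsection{Main results}

We begin with stationary equilibria.

\begin{theorem}\label{thm:ds}
Assume (B1) and (B2), and let $\beta\in(0,1)$ satisfy $\alpha\beta<1$. Then the game with $\beta$-discounted payoff has a stationary mean-field equilibrium.
\end{theorem}

The proof uses two lemmas, stated so that they also serve for the other three theorems. The first concerns a single player. A {\em control problem} consists of
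\begin{itemize}
\item a Polish state space $X$ with a weight $W$, and a compact metric space $P$ of parameters;
\item a continuous correspondence $x\mapsto A(x)\subset A$ with nonempty compact values and graph $D$;
\item continuous maps $b:X\to[0,1]$, $r:D\times P\to\R$ and $Q:D\times P\to\Delta_W(X)$, such that $|r|$ and $\int W\,dQ$ are at most a constant multiple of $W(x)$.
\end{itemize}
The parameter stays fixed during the play, and $b$ acts as a discount factor. With $B_0=1$ and $B_n=b(x_0)\cdots b(x_{n-1})$, the payoff of a Markov strategy $\pi$ is
$$J(x,\pi,p)=\E_x^{\pi,p}\sum_{n=0}^\infty B_{n+1}\,r(x_n,a_n,p).$$
For $u\in C_W(X\times P)$ put $Qu(x,a,p)=\int u(y,p)\,Q(dy\mid x,a,p)$ and
$$Tu(x,p)=b(x)\max_{a\in A(x)}(r+Qu)(x,a,p),\qquad Hu(x,p)=b(x)\max_{a\in A(x)}Qu(x,a,p).$$
By (F1) and Berge's theorem, $Qu$ is continuous, and $T$ and $H$ map $C_W(X\times P)$ into itself. Moreover,
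\begin{equation}\label{eq:H}
H^nW(x,p)=\max_\pi\E_x^{\pi,p}[B_nW(x_n)].
\end{equation}
Here ``$\ge$'' follows by induction on $n$, conditioning on the first step. Equality is attained by playing, at each stage $k<n$, a Borel selection from the maximizers of $QH^{n-1-k}W$.

\begin{lemma}\label{lem:dp}
Suppose that $\|H^mW\|_W<1$ for some $m\ge1$. Then all payoffs are finite, $T$ has a unique fixed point $V$ in $C_W(X\times P)$, and the set
$$G=\{(x,a,p)\in D\times P:\ V(x,p)=b(x)(r+QV)(x,a,p)\}$$
is closed with nonempty sections $G(x,p)\subset A(x)$. If $p\in P$ and a stationary strategy $f$ satisfies $f(G(x,p)\mid x)=1$ for all $x$, then
$$J(x,f,p)=V(x,p)\ge J(x,\pi,p)$$
for every $x\in X$ and every Markov strategy $\pi$.
\end{lemma}

{\em Proof}: The operator $H$ is monotone and positively homogeneous, and $|Tu-Tu'|\le H|u-u'|$. Hence
$$|T^mu-T^mu'|\le\|u-u'\|_W\,H^mW.$$
So $T^m$ is a contraction, and $T$ has a unique fixed point $V$. The set $G$ is defined by an equality between continuous functions, so it is closed. Its sections are nonempty because the maximum in $TV$ is attained.

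The same properties of $H$ give $\|H^{n+m}W\|_W\le\|H^mW\|_W\|H^nW\|_W$, so $\sum_n\|H^nW\|_W<\infty$. Fix $x$, $p$ and $\pi$. By (\ref{eq:H}), $\sum_n\E[B_nW(x_n)]<\infty$. Thus the series defining $J$ converges absolutely in mean, and $\E[B_nV(x_n,p)]\to0$. Since $V\ge b\,(r+QV)$ on $D\times P$,
$$\E[B_nV(x_n,p)]-\E[B_{n+1}V(x_{n+1},p)]\ge\E[B_{n+1}\,r(x_n,a_n,p)],$$
with equality if $\pi=f$. Summing over $n$ completes the proof. $\Box$

\medskip
The second lemma concerns the populations and does not involve payoffs.

\begin{lemma}\label{lem:fix}
Let $I$ be a finite or countable set. For $j\in I$, let $X_j\subset S$ be closed, let $D_j\subset X_j\times A$ be closed with nonempty sections, and let $\Lambda_j\subset\Delta_w(X_j)$ be nonempty, compact and convex. Put $K=\prod_jK(D_j,\Lambda_j)$. Suppose that $\varphi_j:K\to\Lambda_j$ is continuous, and that $G_j\subset D_j\times K$ is closed with $G_j(s,\xi)\ne\emptyset$ for all $s\in X_j$ and $\xi\in K$. Then there are $\xi\in K$ and stochastic kernels $f_j$ from $X_j$ to $A$ such that, for all $j$,
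$$\xi_j=\varphi_j(\xi)\otimes f_j\qquad\mbox{and}\qquad f_j(G_j(s,\xi)\mid s)=1\ \mbox{ for every }s\in X_j.$$
\end{lemma}

{\em Proof}: By (F2), $K$ is a nonempty compact convex metrizable subset of a locally convex Hausdorff space. For $\xi\in K$ let
$$\Gamma(\xi)=\{\eta\in K:\ (\eta_j)_{X_j}=\varphi_j(\xi)\mbox{ and }(\eta_j\times\delta_\xi)(G_j)=1\mbox{ for all }j\}.$$
This set is convex. It contains $(\varphi_j(\xi)\otimes\delta_{g_j})_j$, where $g_j$ is a Borel selection from $G_j(\cdot,\xi)$.

Suppose that $\eta^n\in\Gamma(\xi^n)$, $\eta^n\to\eta$ and $\xi^n\to\xi$. The condition on the marginals passes to the limit because $\varphi_j$ is continuous. As $G_j$ is closed, the portmanteau theorem gives
$$(\eta_j\times\delta_\xi)(G_j)\ge\limsup_n\,(\eta^n_j\times\delta_{\xi^n})(G_j)=1.$$
So $\Gamma$ has a closed graph, and the Kakutani--Fan--Glicksberg theorem gives $\xi\in\Gamma(\xi)$.

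Disintegrate $\xi_j=\varphi_j(\xi)\otimes f_j$. Then $f_j(G_j(s,\xi)\mid s)=1$ outside a Borel set of $\varphi_j(\xi)$-measure zero. On that set replace $f_j(\cdot\mid s)$ by $\delta_{g_j(s)}$, which leaves $\xi_j$ unchanged. $\Box$

\medskip
{\em Proof of Theorem \ref{thm:ds}}: Let $C^i$ be the set on which $v$ attains its minimum over $S^i$. It is nonempty and compact. For $s\in C^i$, (B2) says that the mean of $v$ under $Q^i(\cdot\mid s,a,\tau)$ does not exceed this minimum. Therefore
\begin{equation}\label{eq:trap}
Q^i(C^i\mid s,a,\tau)=1\quad\mbox{for all }s\in C^i,\ a\in A^i(s),\ \tau\in\Delta_w.
\end{equation}
Regard $\Lambda_i=\Delta(C^i)$ as a compact convex subset of $\Delta_w(S^i)$, and let $K=\prod_iK(D^i,\Lambda_i)$. By (\ref{eq:trap}), $\Phi^i$ maps $K$ into $\Lambda_i$.

For population $i$ consider the control problem with data $A^i,r^i,Q^i$ and with $X=S^i$, $P=K$, $W=w$, $b\equiv\beta$. Its payoff at the parameter $\tau$ is $\beta J^i_\beta$ against the constant flow $(\tau,\tau,\ldots)$. Since $\|HW\|_W\le\alpha\beta<1$, Lemma \ref{lem:dp} provides a closed set $G_i$.

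Lemma \ref{lem:fix}, with $\varphi_i=\Phi^i$, now gives $\tau\in K$ and stationary strategies $f^i$. Put $\mu^i=\Phi^i(\tau)$. Then $\tau^i=\mu^i\otimes f^i$, so condition (i) of Definition \ref{def:eq} holds. Condition (ii) holds by Lemma \ref{lem:dp}. $\Box$

\begin{remark}\label{rem:ds}\rm
In \cite{W} the weight $w$ equals $1$ if all rewards are bounded, and is a fixed moment function $w_0$ otherwise. Each of the four theorems there assumes that $A^i$, $r^i$ and $\int w\,dQ^i$ are continuous, that $Q^i$ is setwise or weakly continuous, and that $\int w\,dQ^i\le\alpha w(s)$. This gives (B1). Assumptions (A1)--(A3) of the stationary theorems have $\alpha=1$ and $-Rw\le r^i\le R$. So (B2) holds with $v=w$ if $w=w_0$, and also if the sets $S^i$ are compact. In these cases Theorem \ref{thm:ds} yields Theorem 1 of \cite{W} for every $\beta\in(0,1)$. Setwise continuity is not needed.
\end{remark}

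\begin{remark}\label{rem:ex}\rm
The wording of \cite{W} also admits $w\equiv1$ on a noncompact state space. A stationary equilibrium may then fail to exist. Take one population, $S=\N$, one action and zero rewards, and identify $\tau$ with its marginal $\mu$. From every state let the next state have the law $q_\mu$, where
$$q_\mu(0)=\tfrac12,\qquad q_\mu(1)=2\left(\mu(0)-\tfrac12\right)^2,\qquad q_\mu(n+1)=2\mu(0)\mu(n)\quad(n\ge1).$$
These numbers sum to $1$, and by Scheff\'e's lemma $q_\mu$ is continuous in $\mu$ in total variation. Thus (A1)--(A3) of \cite{W} hold. But $\mu=q_\mu$ would force $\mu(0)=\frac12$ and $\mu(n)=0$ for all $n\ge1$, which is impossible. So the moment function cannot simply be omitted from (B2).
\end{remark}

We turn to Markov equilibria, for which no moment function is needed.

\begin{theorem}\label{thm:dm}
Assume (B1) and (B2$'$), and let $\beta\in(0,1)$ satisfy $\alpha\beta\gamma<1$. Then the game with $\beta$-discounted payoff has a Markov mean-field equilibrium with initial global state $\mu_0$.
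\end{theorem}

{\em Proof}: Writing $\overline{\rm co}$ for the closed convex hull, define
$$\Lambda_{i,0}=\{\mu^i_0\},\qquad K_t=\prod_iK(D^i,\Lambda_{i,t}),\qquad\Lambda_{i,t+1}=\overline{\rm co}\ \Phi^i(K_t).$$
By (F2) and the continuity of $\Phi^i$, all these sets are nonempty, compact and convex. By (B1) and induction, $\int w\,d\mu\le\alpha^tM$ for $\mu\in\Lambda_{i,t}$. Let $K=\prod_tK_t$, a compact metrizable set of flows.

For population $i$ consider the control problem with
$$X=S^i\times\N,\qquad P=K,\qquad W(s,t)=1+\gamma^tw(s),\qquad b\equiv\beta.$$
In state $(s,t)$, with parameter $\xi=(\tau_0,\tau_1,\ldots)$, the action set is $A^i(s)$, the reward is $r^i(s,a,\tau_t)$, and the next state has law $Q^i(\cdot\mid s,a,\tau_t)\times\delta_{t+1}$. By (B1) and (B2$'$) these data are continuous, $|r|\le RW$, and $QW\le\max\{1,\alpha\gamma\}W$. A Markov strategy $\sigma$ in the game is the same thing as a stationary strategy in this problem, and its payoff from $(s,t)$ is $\beta J^i_\beta(s,{}^t\sigma,{}^t\xi)$.

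Since $\|HW\|_W\le\max\{\beta,\alpha\beta\gamma\}<1$, Lemma \ref{lem:dp} provides a closed set $G$. Let $G_{i,t}\subset D^i\times K$ be its slice at time $t$. Apply Lemma \ref{lem:fix} with $I=\{1,\ldots,N\}\times\N$ and
$$\varphi_{i,0}(\xi)=\mu^i_0,\qquad\varphi_{i,t+1}(\xi)=\Phi^i(\tau_t).$$
We obtain a flow $\xi$ and kernels $\pi^i_t$. With $\mu^i_t=\varphi_{i,t}(\xi)$ we have $\tau^i_t=\mu^i_t\otimes\pi^i_t$ and condition (i). Condition (ii) is the conclusion of Lemma \ref{lem:dp} at the state $(s,t)$. $\Box$

\begin{remark}\label{rem:dm}\rm
Assumption (A1$'$) of \cite{W} requires $\alpha\beta\gamma<1$, $\int w\,d\mu^i_0\le M$, and $-R\gamma^tw\le r^i\le R$ for the measures $\tau$ appearing in (B2$'$). Hence Theorem \ref{thm:dm} contains Theorem 4 of \cite{W}, including the case of $w\equiv1$ on a noncompact space.
\end{remark}

\section{Stationary and Markov equilibria in the total payoff game}

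\subsection{Assumptions}

Without discounting we need players to reach $s^*$ quickly enough. For a flow $\xi$ with values in $\Delta_w$, let
$$\rho_n(\xi)=\sup_{i,\,s,\,\pi}\ \frac1{w(s)}\,\E_s^{\pi,\xi}\left[w(s_n)\mathbf 1_{\{\mathcal T\ge n\}}\right],$$
where $s\in S^i$ and $\pi$ is a Markov strategy for population $i$. The first transience condition below is for stationary equilibria and the second is for Markov equilibria.

\begin{itemize}
\item[{\bf (B3)}] For each $\tau\in\Delta_w$, $\rho_n(\tau,\tau,\ldots)\to0$ as $n\to\infty$.
\item[{\bf (B3$'$)}] The constant $\gamma$ in (B2$'$) is at least $1$, and $\gamma^n\sup_\xi\rho_n(\xi)\to0$ as $n\to\infty$.
\end{itemize}

\subsection{Main results}

In this section the discount factor $b$ equals $0$ when the private state is $s^*$ and $1$ otherwise. It is continuous because $s^*$ is isolated. Now $B_n=\mathbf 1_{\{\mathcal T\ge n\}}$, so the payoff of the control problem is the total payoff.

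\begin{theorem}\label{thm:ts}
Assume (B1), (B2) and (B3). Then the game with total payoff has a stationary mean-field equilibrium.
\end{theorem}

{\em Proof}: Take $C^i$ and $K$ from the proof of Theorem \ref{thm:ds}. As (B3) is not uniform in $\tau$, we first work on $C^i$. By (\ref{eq:trap}) and compactness, the data $A^i,r^i,Q^i$ restrict to a control problem with $X=C^i$, $P=K$ and $W\equiv1$. By (\ref{eq:H}), $H^n1(s,\tau)$ is the largest possible probability of $\{\mathcal T\ge n\}$. It is therefore nonincreasing in $n$ and at most $w(s)\rho_n(\tau,\tau,\ldots)$, which tends to $0$. The functions $H^n1$ are continuous on the compact set $C^i\times K$, so they tend to $0$ uniformly by Dini's theorem. Thus Lemma \ref{lem:dp} provides $V_i$ and $G_i$.

Lemma \ref{lem:fix}, with $X_i=C^i$, $D_i=D^i\cap(C^i\times A)$, $\Lambda_i=\Delta(C^i)$ and $\varphi_i=\Phi^i$, gives $\tau\in K$ and kernels $f^i$ on $C^i$. They satisfy $\tau^i=\Phi^i(\tau)\otimes f^i$ and $f^i(G_i(s,\tau)\mid s)=1$ for $s\in C^i$.

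To define $f^i$ elsewhere, consider the control problem with $X=S^i$, $P=\{\tau\}$ and $W=w$. Here $\|H^nW\|_W\le\rho_n(\tau,\tau,\ldots)\to0$, so Lemma \ref{lem:dp} provides $\widehat V_i$ and $\widehat G_i$. A play that starts in $C^i$ stays there, so the optimal payoffs $V_i(\cdot,\tau)$ and $\widehat V_i(\cdot,\tau)$ agree on $C^i$. By (\ref{eq:trap}), it follows that $\widehat G_i(s,\tau)=G_i(s,\tau)$ for $s\in C^i$. Extend $f^i$ to $S^i\setminus C^i$ by a Borel selection from $\widehat G_i(\cdot,\tau)$. Then $f^i$ and $\mu^i=\Phi^i(\tau)$ satisfy (i), and they satisfy (ii) by Lemma \ref{lem:dp}. $\Box$

\begin{theorem}\label{thm:tm}
Assume (B1), (B2$'$) and (B3$'$). Then the game with total payoff has a Markov mean-field equilibrium with initial global state $\mu_0$.
\end{theorem}

{\em Proof}: We follow the proof of Theorem \ref{thm:dm} with the new $b$. The choice of $b$ entered there only in identifying the payoff and in checking the hypothesis of Lemma \ref{lem:dp}. The payoff of $\sigma$ from $(s,t)$ is now $J^i_*(s,{}^t\sigma,{}^t\xi)$. Since $\gamma\ge1$, we have $\gamma^tw(s)\le W(s,t)\le2\gamma^tw(s)$. A player who starts at $(s,t)$ faces the flow ${}^t\xi$, so (\ref{eq:H}) gives
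$$H^nW((s,t),\xi)\le2\gamma^{t+n}\rho_n({}^t\xi)\,w(s)\le2\gamma^n\rho_n({}^t\xi)\,W(s,t).$$
By (B3$'$), $\|H^nW\|_W<1$ for large $n$. $\Box$

\begin{remark}\label{rem:ts}\rm
In our notation, assumption (A4) of \cite{W} says that for each population and each constant flow $\xi$,
\begin{equation}\label{eq:A4}
\lim_{n\to\infty}\ \sup_{s,\pi}\ \frac1{w(s)}\sum_{t\ge n}\E_s^{\pi,\xi}\left[w(s_t)\mathbf 1_{\{\mathcal T>t\}}\right]=0.
\end{equation}
By (B1),
\begin{equation}\label{eq:step}
\E_s^{\pi,\xi}\left[w(s_{n+1})\mathbf 1_{\{\mathcal T\ge n+1\}}\right]\le\alpha\,\E_s^{\pi,\xi}\left[w(s_n)\mathbf 1_{\{\mathcal T>n\}}\right],
\end{equation}
so (A4) implies (B3). Together with Remark \ref{rem:ds}, this shows that Theorem \ref{thm:ts} yields Theorem 6 of \cite{W} whenever $w$ is a moment function. The game in Remark \ref{rem:ex}, with $s^*=0$, satisfies (A4). So this proviso cannot be dropped for total payoff either.
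\end{remark}

\begin{remark}\label{rem:tm}\rm
Theorem 8 of \cite{W} assumes the bounds on $\mu_0$ and $r^i$ recalled in Remark \ref{rem:dm}, with $\alpha\le\gamma$ and $\alpha\gamma<1$. It also assumes (\ref{eq:A4}) uniformly over all flows, with a factor $\alpha^{-t}$ in the sum. Then $1/\alpha\ge\max\{1,\gamma\}$. Using (\ref{eq:step}), we see that (B2$'$) and (B3$'$) hold with $1/\alpha$ in place of $\gamma$. Hence Theorem \ref{thm:tm} contains that theorem.

However, those hypotheses are inconsistent. They give $\alpha^2\le\alpha\gamma<1$, while $\int w\,dQ^i\le\alpha w(s)$ gives $\inf_{S^i}w\le\alpha\inf_{S^i}w$, and so $\alpha\ge1$. The deduction above remains valid if $\alpha\gamma<1$ is relaxed to $\alpha\gamma\le1$, which admits $\alpha=\gamma=1$. For example, with $w\equiv1$, Theorem \ref{thm:tm} applies to every game with bounded rewards that satisfies (B1) and in which the probability of $\{\mathcal T\ge n\}$ tends to $0$ uniformly over states, strategies and flows.
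\end{remark}

\section{Concluding remarks}

Under the assumptions of Sections 4 and 5, all four existence results follow from Lemmas \ref{lem:dp} and \ref{lem:fix}. The kind of equilibrium determines the compact set $K$ and the maps $\varphi_j$. The payoff criterion determines the discount factor $b$, and the number of populations affects only the index set. The stationary equilibria we construct are concentrated where the moment function is smallest, although their strategies are optimal from every state. There may be other equilibria, and the argument does not describe them. It also does not cover long-run average payoff, for which the hypothesis of Lemma \ref{lem:dp} is not available.

\end{document}
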